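# The Exact Price of K Folds in Model Averaging Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

K-fold cross-validation tunes model weights on fits that use a fraction $1-1/K$ of the data and applies them to fits that use all of it. This paper determines the cost of that mismatch. We consider $M$ asymptotically linear candidates of dimension at most $p$, including regular concave quasi-likelihood models that may be misspecified. We assume i.i.d. data, moment conditions, and that the lowest prediction risk of any average is large relative to $M^2/n+Mp^2/n^2$. For fixed $K$, the risk of the cross-validated average is asymptotically at most $1+1/\{4K(K-1)\}$ times this lowest risk, and nested least squares models attain the bound. Five folds therefore cost at most 1.25%, against 25% for model selection. We then prove that this constant is minimax: no rule, linear or nonlinear, that learns to combine the candidates from the responses and out-of-fold predictions alone has a smaller worst case. When the linear expansion also holds at the sample points, a criterion that adds the in-sample fitted values is asymptotically optimal even with two folds.

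**Keywords:** Asymptotic optimality, Cross-validation, Minimax risk, Model averaging, Stacking.

**JEL Classification:** C51, C52, C53

## 1 Introduction

Cross-validation is a general way to choose the weights of an averaging prediction. It needs no formula for degrees of freedom, so it can combine models with different likelihoods. The user must still choose the number of folds $K$. Breiman (1996) found that ten folds work about as well as leave-one-out for this purpose, and five or ten folds are now customary.

Zhang and Liu (2023) show that K-fold weights are asymptotically optimal for prediction with misspecified quasi-likelihood models of fixed dimension. Their theorem holds for every $K$, because its conditions make estimation error negligible next to misspecification error. It therefore cannot distinguish two folds from ten, although their numerical results do. Nor does it cover the situation that motivates averaging, in which bias and variance are comparable. They leave the theory of the choice of $K$, and the case of a diverging number of parameters, as open problems.

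In this paper, we address both problems and show that the answer is governed by the constant

$$
\kappa_K=1+\frac{1}{4K(K-1)}. \tag{1.1}
$$

We work with $M$ asymptotically linear candidates of dimension at most $p$, under moment conditions. Our first result is a finite-sample oracle inequality that compares the refitted average with the best average of full-sample fits. Its leading constant is $\kappa_K$. For fixed $K$, its remainder is negligible when the best risk is large relative to $M^2/n+Mp^2/n^2$. Two nested regressions attain the constant, so fixed-$K$ averaging is not asymptotically optimal in general. The loss, however, is of order $K^{-2}$, whereas cross-validated selection loses order $K^{-1}$.

Our second result concerns the information that cross-validation provides. One might hope to remove the loss by penalizing the weights, or by feeding the out-of-fold predictions to a more flexible learner. We show that this is impossible in the worst case. For two ridge regressions of slowly diverging dimension, the responses and out-of-fold predictions asymptotically cannot reveal which candidate suffers from bias and which from variance. Every rule based on these data then loses the factor $\kappa_K$. Thus ordinary cross-validation weights are asymptotically minimax among all such rules. Our third result shows that the in-sample fitted values supply the missing information.

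We next relate these results to earlier work. Asymptotic optimality of least squares averaging goes back to Hansen (2007) and Hansen and Racine (2012). For the Mallows criterion with a fixed design, Zhang (2021) and Peng (2025) obtain it when the best risk is large relative to $M^2/n$. Yu et al. (2025) and Wan et al. (2025) treat cross-validation weights with general losses and growing dimension. Their optimality theorems, like that of Zhang and Liu (2023), concern the case where approximation error dominates estimation error.

In machine learning, the method is known as stacking (Wolpert, 1992) or the super learner (van der Laan et al., 2007). The oracle inequalities of van der Vaart et al. (2006) allow arbitrary learners, but they compare fits at the training sample size and so do not measure the effect of refitting. For model selection, Arlot (2008) proves that a fixed number of folds is suboptimal, and Arlot and Lerasle (2016) study the choice of $K$ in density estimation. Nachum et al. (2026) give minimax limits for K-fold cross-validation as an estimator of risk, which is a different problem from ours.

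Two ingredients are borrowed. The algebra behind (1.1) is a form of the inequality of Kantorovich (1948), and a constant of the same form appears in Tukey's (1948) bound for a mean with incorrect weights. The criterion in our third result is a variant of the bias correction of Burman (1989). To our knowledge, the oracle inequality with constant (1.1) and the lower bound over all stacking rules have not appeared in the literature.

Section 2 describes the candidate models, and Section 3 the weight choices. Section 4 states the results. Section 5 applies them to the choice of $K$, and Section 6 concludes. The Appendix contains the proofs.

## 2 Prediction procedure

Let $D_i=(X_i,Y_i)$, $i=1,\dots,n+1$, be i.i.d., with the first $n$ observed. Their distribution may depend on $n$. Put $\mu(x)=\mathrm E(Y\mid X=x)$ and $\varepsilon_i=Y_i-\mu(X_i)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_X)$, and $|\cdot|$ for the Euclidean norm.

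Candidate $m\in\{1,\dots,M\}$ turns the observations in a set $I$ into a prediction function $\widehat\mu_{m,I}$. We write $\widehat\mu_m$ when $I=\{1,\dots,n\}$. The leading case is a quasi-likelihood model with regressors $Z_m(X)\in\mathbb R^{p_m}$:

$$
\widehat\theta_{m,I}=\operatorname*{argmin}_{\theta\in\Theta_m}\Big\{\frac1{|I|}\sum_{i\in I}\ell_m\big(D_i,Z_m(X_i)^\top\theta\big)+\frac12\theta^\top P_m\theta\Big\},\qquad
\widehat\mu_{m,I}(x)=h_m\big(x,Z_m(x)^\top\widehat\theta_{m,I}\big). \tag{2.1}
$$

Here $\ell_m$ is a negative quasi-log-likelihood and $h_m$ is its mean function. The penalty matrix $P_m$ is positive semidefinite and may be zero. The models need not be nested or correctly specified.

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$. For $\mathbf w\in\mathcal W$, define

$$
L(\mathbf w)=\Big\|\sum_{m=1}^M w_m\widehat\mu_m-\mu\Big\|^2,\qquad R(\mathbf w)=\mathrm EL(\mathbf w),\qquad R_{\rm opt}=\inf_{\mathbf w\in\mathcal W}R(\mathbf w).
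$$

We judge data-driven weights $\widehat{\mathbf w}$ by $\mathrm EL(\widehat{\mathbf w})$. This is the actual risk of predicting $\mu(X_{n+1})$. Unlike $R(\widehat{\mathbf w})$, it accounts for the dependence between the weights and the fits.

In the following examples, $\varepsilon\sim N(0,1)$ is independent of $X$, and least squares is computed over a sufficiently large ball of fixed radius.

**Example 1.** Let $X\sim N(0,I_p)$ and $Y=X^\top\beta+\varepsilon$, where $p\to\infty$, $p/n\to0$, and $|\beta|^2=\tau p/n$ for a fixed $\tau>0$. The first candidate predicts zero. The second is least squares on all $p$ regressors.

**Example 2.** Let $Y=\sum_{j\ge1}\beta_jX_j+\varepsilon$, with independent standard normal regressors and $\beta_j^2=j^{-1/a}$ for some $a\in(0,1)$. This is the type of design used by Hansen (2007). Candidate $m$ is least squares on the first $k_m=\lceil n^a(\log n)^{-1}(1+1/\log n)^m\rceil$ regressors. We include all $m$ with $k_m\le n^a\log n$.

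## 3 K-fold cross-validation

Let $K\ge2$ divide $n$, and split the sample into $K$ consecutive folds of size $J=n/K$. Each training set has size $N=n-J$. Put

$$
c=\frac nN=\frac K{K-1},\qquad\text{so that}\qquad \kappa_K=\frac{(1+c)^2}{4c}.
$$

Let $\widetilde Y_{m,i}$ be the prediction at $X_i$ from candidate $m$ fitted without the fold that contains $i$. The cross-validation weights $\widehat{\mathbf w}$ minimize

$$
CV_K(\mathbf w)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_{m=1}^Mw_m\widetilde Y_{m,i}\Big)^2 \tag{3.1}
$$

over $\mathcal W$. The resulting prediction is $\sum_m\widehat w_m\widehat\mu_m(X_{n+1})$.

This procedure belongs to a much larger class. Following Wolpert (1992), call the ordered array $\mathcal L_n=(Y_i,\widetilde Y_{1,i},\dots,\widetilde Y_{M,i})_{i\le n}$ the *level-one data*. A *stacking rule* is any prediction of the form

$$
\widehat Y_{n+1}=G_n\big(\mathcal L_n,\widehat\mu_1(X_{n+1}),\dots,\widehat\mu_M(X_{n+1})\big) \tag{3.2}
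$$

with $G_n$ measurable. The class includes selection, negative or penalized weights, rules that use the fold labels, and any nonlinear learner trained on $\mathcal L_n$.

We also consider weights $\widehat{\mathbf w}^+$ that minimize, over $\mathcal W$,

$$
CV_K^+(\mathbf w)=CV_K(\mathbf w)-\frac1n\sum_{i=1}^n\Big[\sum_{m=1}^Mw_m\{\widetilde Y_{m,i}-\widehat\mu_m(X_i)\}\Big]^2. \tag{3.3}
$$

This criterion requires no additional fits. It is quadratic, although not necessarily convex. Because it uses the fitted values $\widehat\mu_m(X_i)$, it falls outside the class (3.2).

## 4 Theoretical properties

The assumptions below involve numbers $C_0\ge1$ and $p\in[1,n]$, and are imposed for every $m$.

**Assumption 1.** *There are functions $b_m\in L^2(P_X)$ and $\varphi_m(d,x)$, with $\mathrm E\varphi_m(D,x)=0$ for all $x$, such that for $|I|\in\{N,n\}$,*

$$
\widehat\mu_{m,I}-\mu=b_m+\frac1{|I|}\sum_{i\in I}\varphi_m(D_i,\cdot)+r_{m,I},\qquad \mathrm E\|r_{m,I}\|^2\le C_0p^2/n^2 .
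$$

Here $b_m$ is the misspecification error, $\varphi_m$ is the influence function, and $p$ plays the role of the largest dimension. No lower bound is placed on $\|b_m\|$, so correct models are allowed.

**Assumption 2.** *Let $X'$ be a copy of $X$ independent of $D$, and let $\varphi_m=\varphi_m(D,X')$.*

*(i) $\mathrm E\langle\varphi_m(D,\cdot),g\rangle^2\le C_0\|g\|^2$ for all $g\in L^2(P_X)$.*

*(ii) $\mathrm E\{\mathrm E(\varphi_m^2\mid D)^2\}+\mathrm E\{\mathrm E(\varphi_m^2\mid X')^2\}+n^{-1}\mathrm E\varphi_m^4\le C_0p^2$.*

*(iii) $\mathrm E(\varepsilon^2\mid X)\le C_0$.*

*(iv) $\|b_mg\|^2\le C_0\|g\|^2$ for all $g$ in the linear span of the functions $b_l$ and $\varphi_l(d,\cdot)$, $l\le M$.*

Part (i) says that estimation error is of root-$n$ order in each fixed direction. Its total variance may still be of order $p/n$. Parts (ii) and (iii) are moment conditions. Part (iv) holds if the $b_m$ are uniformly bounded. It also holds if the $\|b_m\|$ are bounded and the $L^4$ and $L^2$ norms are uniformly equivalent on the span, as in Examples 1 and 2.

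The next assumption is used only for the criterion (3.3).

**Assumption 3.** $\displaystyle \frac1n\sum_{i=1}^n\mathrm E\Big\{\widehat\mu_m(X_i)-\mu(X_i)-b_m(X_i)-\frac1n\sum_{j\ne i}\varphi_m(D_j,X_i)\Big\}^2\le C_0p^2/n^2$.

For the models (2.1), these assumptions follow from primitive conditions. Primes on $\ell_m$ and $h_m$ denote derivatives in the index.

**Proposition 1.** *Let $\max_mp_m\le p\le n$. Suppose that, for a constant $C_1$ and every $m$:*

*(a) $\mathrm E\exp\{(u^\top Z_m)^2/C_1\}\le2$ for all unit vectors $u$.*

*(b) $\ell_m''\ge0$, and $\ell_m''$, $|\ell_m'''|$, $|h_m'|$ and $|h_m''|$ are at most $C_1$.*

*(c) The population version of the criterion in (2.1) has a minimizer $\theta_m^*$. Its Hessian there is at least $I/C_1$, and $\mathrm E\,\ell_m'(D,Z_m^\top\theta_m^*)^8\le C_1$.*

*(d) $\Theta_m$ is closed and convex. It contains the ball of radius $1/C_1$ about $\theta^*_m$ and lies in the ball of radius $C_1$ about $\theta_m^*$.*

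*Then Assumptions 1, 2(i)–(ii) and 3 hold, with $b_m(x)=h_m(x,Z_m(x)^\top\theta_m^*)-\mu(x)$ and $C_0$ depending only on $C_1$.*

Condition (b) covers the Gaussian, logit and probit likelihoods. For binary choice models, Assumptions 2(iii)–(iv) hold automatically.

For $\mathbf a\in\mathbb R^M$, write $b_{\mathbf a}=\sum_ma_mb_m$ and $\varphi_{\mathbf a}=\sum_ma_m\varphi_m$. Define the quadratic forms

$$
B(\mathbf a)=\|b_{\mathbf a}\|^2,\qquad V(\mathbf a)=n^{-1}\mathrm E\|\varphi_{\mathbf a}(D,\cdot)\|^2,\qquad Q_t=B+tV .
$$

Let $\mathbf w^{(t)}$ minimize $Q_t$ over $\mathcal W$. The prediction risk is approximately $Q_1$, while cross-validation estimates $Q_c$. Our remainder term is

$$
\Delta_n=\frac{M^2}{n}+\frac{Mp^2}{n^2}+\frac{(MK)^{1/2}p}{n^{3/2}} .
$$

If either $K$ or $p$ is bounded, the last term is at most a constant times the sum of the first two.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

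*(i) For an absolute constant $C$,*

$$
\{\mathrm EL(\widehat{\mathbf w})\}^{1/2}\le(\kappa_KR_{\rm opt})^{1/2}+C(C_0\Delta_n)^{1/2}. \tag{4.1}
$$

*(ii) If $C_0$ is fixed and $\Delta_n=o(R_{\rm opt})$, then*

$$
\frac{\mathrm EL(\widehat{\mathbf w})}{R_{\rm opt}}=\frac{Q_1(\mathbf w^{(c)})}{Q_1(\mathbf w^{(1)})}+o(1). \tag{4.2}
$$

*(iii) If $\mathcal W$ is replaced by its set of vertices in the definitions of $\widehat{\mathbf w}$ and $R_{\rm opt}$, then (4.1) holds with $K/(K-1)$ in place of $\kappa_K$.*

The constant in (4.1) does not depend on the likelihoods, the regressors or the dependence between candidates. Part (iii) is the corresponding statement for model selection. Section 5 shows that both constants are sharp. They differ because $\mathcal W$ is convex, so that a first-order distortion of the criterion has only a second-order effect on the risk at its minimizer.

**Corollary 1.** *Under the conditions of Theorem 1(ii), $\mathrm EL(\widehat{\mathbf w})/R_{\rm opt}\to1$ if $K\to\infty$, or if $\min\{B(\mathbf w^{(1)}),V(\mathbf w^{(1)})\}=o(R_{\rm opt})$.*

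A price is therefore paid only when the best average has squared bias and variance of the same order. Zhang and Liu (2023) take $p$ fixed and require $\xi_n=\inf_{\mathcal W}B$ to be large relative to $M/\sqrt n$, which makes the variance negligible. Under our assumptions, Corollary 1 gives optimality for fixed $p$ as soon as $\xi_n$ is large relative to $M^2/n$. The corollary also covers the opposite case, where every quasi-likelihood has the correct mean. There, if $\Delta_n=o(R_{\rm opt})$, cross-validation finds the most efficient combination.

The next theorem shows that no other use of the level-one data improves the constant.

**Theorem 2.** *Fix $K\ge2$. There are two ridge regression candidates of the form (2.1), with dimension $p\to\infty$, and two sequences of distributions $P_{1,n}$ and $P_{2,n}$, with the following properties.*

*(i) Under both sequences, Assumptions 1–3 hold with a fixed $C_0$, and $\Delta_n=o(R_{\rm opt})$. The value of $R_{\rm opt}$ is the same under both.*

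*(ii) Every sequence of stacking rules (3.2) satisfies*

$$
\liminf_{n\to\infty}\ \max_{j=1,2}\ \frac{\mathrm E_{P_{j,n}}\{\widehat Y_{n+1}-\mu(X_{n+1})\}^2}{R_{\rm opt}}\ \ge\ \kappa_K .
$$

The rule may be designed with full knowledge of both candidates and both distributions. Together, Theorems 1 and 2 identify $\kappa_K$ as the asymptotic minimax risk ratio of K-fold stacking over the problems covered by Theorem 1(ii). The weights in (3.1) attain it.

**Theorem 3.** *Under Assumptions 1–3, for an absolute constant $C$,*

$$
\{\mathrm EL(\widehat{\mathbf w}^+)\}^{1/2}\le R_{\rm opt}^{1/2}+C(C_0\Delta_n)^{1/2}.
$$

Theorem 3 applies to the problems constructed in Theorem 2, and gives a limiting risk ratio of at most one there. The lower bound thus comes from discarding the fitted values, and not from the difficulty of those prediction problems.

## 5 Choice of K

Fix $K$. In Example 1, let $w$ be the weight on the zero prediction. Then $B=w^2\tau p/n$ and $V=(1-w)^2p/n$, so $\Delta_n=o(R_{\rm opt})$. The minimizer of $Q_t$ is $w=t/(\tau+t)$, and (4.2) gives

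$$
\frac{\mathrm EL(\widehat{\mathbf w})}{R_{\rm opt}}\to\frac{(\tau+1)(\tau+c^2)}{(\tau+c)^2}.
$$

This limit exceeds one for every $\tau>0$ and equals $\kappa_K$ at $\tau=c$.

If $1<\tau<c$, Lemma 1 in the Appendix shows that cross-validated selection picks the zero prediction with probability tending to one. Its risk is then asymptotically at least $\tau$ times that of the better model. Letting $\tau\uparrow c$ shows that Theorem 1(iii) is sharp as well.

The loss also occurs under a fixed distribution. For Example 2, Appendix A shows that

$$
\frac{\mathrm EL(\widehat{\mathbf w})}{R_{\rm opt}}\to\frac{1-a+ac}{c^a}>1. \tag{5.1}
$$

At $a=1/2$ the limit is $\kappa_K^{1/2}$.

**Table 1: Worst-case asymptotic excess risk, in percent**

| $K$ | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Averaging, relative to the best average | 12.5 | 4.17 | 1.25 | 0.28 | 0.07 |
| Selection, relative to the best model | 100 | 50 | 25 | 11.1 | 5.3 |

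Table 1 gives a rule for choosing $K$. Under the conditions of Theorem 1(ii), the worst-case asymptotic excess risk is at most a fraction $\eta$ if and only if

$$
K\ge\tfrac12\big\{1+(1+1/\eta)^{1/2}\big\}.
$$

A tolerance of 1% calls for 6 folds when averaging and 101 folds when selecting.

These magnitudes are consistent with the credit card application of Zhang and Liu (2023, Tables 5 and 6). In their largest samples, two folds lose between 1.6% and 4.7% relative to ten folds, and five folds lose at most 0.7%.

## 6 Conclusion

For asymptotically linear candidates whose best average has risk well above $\Delta_n$, the worst-case price of $K$ folds is exactly $1+1/\{4K(K-1)\}$. No stacking rule has a smaller worst case, and under Assumption 3 the in-sample fitted values remove the price.

The results have limits. They concern squared error and are not informative when $p$ is proportional to $n$. For leave-one-out, they require $R_{\rm opt}$ to be large relative to $M^{1/2}p/n$. We do not claim that the dependence of $\Delta_n$ on $M$ is optimal. Finally, Theorem 2 uses penalized candidates. For unpenalized least squares we have proved sharpness for the weights (3.1), but not a lower bound for all stacking rules.

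## Appendix

## A Verification of the assumptions and of (5.1)

**Proof of Proposition 1.** We drop the index $m$, and constants depend only on $C_1$. Consider a sample of size $s\in[n/2,n]$, and write $Z_i=Z(X_i)$. Let $H$ and $\widehat H$ be the population and sample Hessians at $\theta^*$, and let $\widehat\Sigma=s^{-1}\sum_iZ_iZ_i^\top$. Define

$$
S_i=\ell'(D_i,Z_i^\top\theta^*)Z_i+P\theta^*,\qquad \delta=-H^{-1}\frac1s\sum_iS_i,\qquad e=\widehat\theta-\theta^*-\delta,
$$

and take $\varphi(D_i,x)=-h'(x,Z(x)^\top\theta^*)Z(x)^\top H^{-1}S_i$.

*Moments.* Since $\theta^*$ is an interior minimizer, $S_i$ is the centered version of $\ell'Z_i$. By (a), (c) and the Cauchy–Schwarz inequality,

$$
\mathrm E(u^\top S_i)^2\le C|u|^2,\qquad \mathrm E|S_i|^4\le Cp^2,\qquad \mathrm E|Z_i|^4|S_i|^4\le Cp^4 .
$$

Because $|\mathrm E(h'Zg)|\le C\|g\|$, the first bound gives Assumption 2(i). The second gives $\mathrm E\varphi(D,X')^4\le Cp^2$, and hence Assumption 2(ii). Separating the $i$th summand of $\delta$ from the others, we also obtain

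$$
\mathrm E|\delta|^4+\mathrm E(Z_i^\top\delta)^4+n^{-2}\mathrm E\varphi(D_i,X_i)^2\le Cp^2/n^2. \tag{A.1}
$$

By (b), the remainder in Assumption 1 satisfies $|r(x)|\le C|Z(x)^\top e|+C(Z(x)^\top\delta)^2$. In view of (A.1), Assumptions 1 and 3 both follow from

$$
\mathrm E\{(1+\|\widehat\Sigma\|_{\rm op})|e|^2\}\le Cp^2/n^2. \tag{A.2}
$$

*Reduction to a good event.* For $s$ i.i.d. vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the sample second-moment matrix is within $C\{\sqrt{(p+t)/s}+(p+t)/s\}$ of its mean in operator norm, with probability at least $1-2e^{-t}$ (Vershynin, 2012, Remark 5.40). Applied to $Z_i$ and $(\ell'')^{1/2}Z_i$, this gives

$$
\mathrm E\|\widehat\Sigma\|_{\rm op}^4\le C,\qquad \mathrm E\|\widehat H-H\|_{\rm op}^4\le Cp^2/n^2 .
$$

By (d), $|e|\le C_1+|\delta|$. Hölder's inequality then shows that any event $F$ contributes at most $C\Pr(F)^{1/4}$ to the left side of (A.2). We may therefore assume that $p/n$ is below a small constant, and discard events of probability $Ce^{-n/C}$.

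For a large constant $T$, let $\Omega$ be the event that

$$
\|\widehat\Sigma\|_{\rm op}\le C,\qquad \|\widehat H-H\|_{\rm op}\le\frac1{4C_1},\qquad \sup_{|u|=1}\frac1s\sum_i(|Z_i^\top u|-T)_+^2\le\frac1{32C_1^2}.
$$

For fixed $u$, the last average has an arbitrarily small mean when $T$ is large, and it obeys Bernstein's inequality. Its square root is $\|\widehat\Sigma\|_{\rm op}^{1/2}$-Lipschitz in $u$. A net of fixed mesh has at most $e^{Cp}$ points, so $\Pr(\Omega^c)\le Ce^{-n/C}$ when $p/n$ is small.

*Local curvature.* We have $x^2\le4(|x|-T)_+^2+2T|x|$. Also, $\ell''$ changes by at most $C_1\min\{1,|Z_i^\top(\theta-\theta^*)|\}$ between $\theta^*$ and $\theta$. On $\Omega$, the sample Hessian at $\theta$ is therefore within $1/(8C_1)+CT|\theta-\theta^*|$ of $\widehat H$. Hence it is at least $I/(2C_1)$ on a ball of constant radius $r_0\le1/C_1$ about $\theta^*$.

Let $G$ be the gradient of the sample criterion at $\theta^*+\delta$. Taylor's formula gives

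$$
|G|\le\|\widehat H-H\|_{\rm op}|\delta|+C\|\widehat\Sigma\|_{\rm op}^{1/2}\Big\{\frac1s\sum_i(Z_i^\top\delta)^4\Big\}^{1/2},
$$

so $\mathrm E(|G|^21_\Omega)\le Cp^2/n^2$. On the part of $\Omega$ where $|\delta|<r_0/2$ and $4C_1|G|<r_0/2$, convexity gives $|e|\le4C_1|G|$. By Markov's inequality, the rest of $\Omega$ has probability at most $Cp^2/n^2$, and there $|e|^2\le C(1+|\delta|^4)$. This proves (A.2). □

**Proof of (5.1).** Put $\gamma_j=\sum_{m:k_m\ge j}w_m$. Direct calculation gives

$$
B(\mathbf w)=\sum_j(1-\gamma_j)^2\beta_j^2,\qquad nV(\mathbf w)=\sum_{m,l}w_mw_l\min(k_m,k_l)\Big(1+\sum_{j>\max(k_m,k_l)}\beta_j^2\Big).
$$

Since $k_1\to\infty$, we have $nV(\mathbf w)=\{1+o(1)\}\sum_j\gamma_j^2$ uniformly on $\mathcal W$.

The unrestricted minimizer of $\sum_j\{(1-\gamma_j)^2\beta_j^2+t\gamma_j^2/n\}$ is the decreasing sequence $\gamma_j=(1+tj^{1/a}/n)^{-1}$. Replace it by one for $j\le k_1$, by zero for $j>k_M$, and by its value at $k_m$ on each block $(k_{m-1},k_m]$. The result comes from a point of $\mathcal W$. It changes the objective by $o(n^{a-1})$, because $k_1/n^a\to0$, $k_M/n^a\to\infty$ and $\max_mk_m/k_{m-1}\to1$. A Riemann sum then gives, for each $t>0$,

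$$
n^{1-a}\min_{\mathcal W}Q_t\to C_at^{1-a},\qquad C_a=\int_0^\infty\frac{dx}{1+x^{1/a}} .
$$

The function $t\mapsto\min_{\mathcal W}Q_t$ is concave and has supergradient $V(\mathbf w^{(t)})$. As the limit is differentiable, $n^{1-a}V(\mathbf w^{(c)})\to C_a(1-a)c^{-a}$. Since $Q_1=Q_c-(c-1)V$,

$$
n^{1-a}Q_1(\mathbf w^{(c)})\to C_ac^{-a}(1-a+ac).
$$

Finally, $M=O(\log^2n)$ and $p\le n^a\log n$, so $\Delta_n=o(n^{a-1})$. By (B.2) below, $R_{\rm opt}$ is of order $n^{a-1}$, and (4.2) applies. □

## B Proofs of the theorems

From now on $C$ denotes an absolute constant. Call a random function $F$ on $\mathcal W$ *negligible* if there is a random variable $A\ge0$ with $\mathrm EA^2\le CC_0\Delta_n$ such that

$$
|F(\mathbf w)|\le A\,Q_1(\mathbf w)^{1/2}+A^2\qquad\text{for all }\mathbf w\in\mathcal W. \tag{B.1}
$$

A sum of boundedly many negligible functions is negligible. Put $\bar\sigma^2=n^{-1}\sum_i\varepsilon_i^2$.

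**Lemma 1.** *Under Assumptions 1 and 2, the functions $L-Q_1$ and $CV_K-\bar\sigma^2-Q_c$ are negligible. Under Assumptions 1–3, so is $CV_K^+-\bar\sigma^2-Q_1$.*

**Proof.** We use four facts.

(a) Let $T_1,\dots,T_M$ be random linear forms on $\mathbb R^M$ with $\mathrm ET_m(\mathbf a)^2\le CC_0Q_1(\mathbf a)/n$. Then $\sum_mw_mT_m(\mathbf w)$ is negligible. Indeed, the forms vanish almost surely on the null space of $Q_1$. Take a $Q_1$-orthonormal basis $(\mathbf a_j)$ of a complement of that space, and put $A^2=\sum_{m,j}T_m(\mathbf a_j)^2$.

(b) If $\mathrm ET_{ml}^2\le CC_0p^2/n^3$ for all $m,l$, then $\sum_{m,l}w_mw_lT_{ml}$ is negligible. This holds because $\mathrm E\max_{m,l}|T_{ml}|\le CC_0Mp/n^{3/2}\le CC_0\Delta_n$.

(c) Let $x_{\mathbf w}$ and $r_{\mathbf w}$ lie in an inner product space. Suppose that $\|x_{\mathbf w}\|^2-q(\mathbf w)$ is negligible for some $q\le2Q_1$, and that $\mathrm E\sup_{\mathbf w}\|r_{\mathbf w}\|^2\le CC_0\Delta_n$. Then $\|x_{\mathbf w}+r_{\mathbf w}\|^2-q(\mathbf w)$ is negligible, because $\|x_{\mathbf w}\|\le2Q_1(\mathbf w)^{1/2}+A$.

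(d) Call a function $f$ of $k$ observations degenerate if it has mean zero in each argument given the others. Consider a sum of $f$ over tuples of distinct indices, with coefficients bounded by $\alpha$. Terms with different index sets are orthogonal, so the sum has second moment at most $k!\,n^k\alpha^2\,\mathrm Ef^2$.

*Step 1: the loss.* Abbreviate $\varphi_{\mathbf a}(D_j,\cdot)$ to $\varphi_{\mathbf a,j}$. Then

$$
\Big\|b_{\mathbf w}+\frac1n\sum_j\varphi_{\mathbf w,j}\Big\|^2-Q_1(\mathbf w)=\frac2n\sum_j\langle\varphi_{\mathbf w,j},b_{\mathbf w}\rangle+\frac1{n^2}\sum_{j\ne k}\langle\varphi_{\mathbf w,j},\varphi_{\mathbf w,k}\rangle+\frac1{n^2}\sum_j\big\{\|\varphi_{\mathbf w,j}\|^2-nV(\mathbf w)\big\}.
$$

By Assumption 2(i), for $j\neq k$,

$$
\mathrm E\langle\varphi_{m,j},b_{\mathbf a}\rangle^2\le C_0B(\mathbf a),\qquad \mathrm E\langle\varphi_{m,j},\varphi_{\mathbf a,k}\rangle^2\le C_0nV(\mathbf a).
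$$

So the first two sums are negligible by (d) and (a). This remains true for any deterministic coefficients bounded by $C/n$ and $C/n^2$, respectively. The third sum is negligible by Assumption 2(ii) and (b). The remainders satisfy $\|\sum_mw_mr_m\|^2\le\sum_m\|r_m\|^2$, so (c) completes the proof for $L$.

*Step 2: sums over sample points.* Let $\alpha_{ij}$ be constants with $\alpha_{ii}=0$ and $|\alpha_{ij}|\le2/n$. Put

$$
u_{\mathbf a,i}=\sum_j\alpha_{ij}\varphi_{\mathbf a}(D_j,X_i),\qquad t=\sum_{i,j}\alpha_{ij}^2 .
$$

We first show that $n^{-1}\sum_iu_{\mathbf w,i}^2-tV(\mathbf w)$ is negligible. The coefficient of $w_mw_l$ in the average is

$$
\frac1n\sum_{i,j,k}\alpha_{ij}\alpha_{ik}\,\varphi_m(D_j,X_i)\varphi_l(D_k,X_i).
$$

In each term with $j\ne k$, add and subtract $\langle\varphi_{m,j},\varphi_{l,k}\rangle$. The added terms form a sum of the second type in Step 1. What is left is degenerate in three arguments, with second moment at most

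$$
\mathrm E\{\mathrm E(\varphi_m^2\mid X')\,\mathrm E(\varphi_l^2\mid X')\}\le C_0p^2 .
$$

Its coefficients are at most $4/n^3$, so (d) and (b) apply.

The terms with $j=k$ contribute $tV(\mathbf w)$ in expectation. Decompose the centered product $\varphi_m\varphi_l$ into its conditional mean given $D_j$, its conditional mean given $X_i$, and a degenerate part. By Assumption 2(ii), their second moments are at most $C_0p^2$, $C_0p^2$ and $C_0np^2$. Their coefficients are at most $4/n^2$, $4/n^2$ and $4/n^3$. Again (d) and (b) apply.

Next, $n^{-1}\sum_i\{b_{\mathbf w}(X_i)-\varepsilon_i\}u_{\mathbf w,i}$ is negligible. It equals a sum of the first type in Step 1 plus $\sum_mw_mT_m(\mathbf w)$, where

$$
T_m(\mathbf a)=\frac1n\sum_{i\ne j}\alpha_{ij}\big[\{b_m(X_i)-\varepsilon_i\}\varphi_{\mathbf a}(D_j,X_i)-\langle b_m,\varphi_{\mathbf a,j}\rangle\big].
$$

The bracket is degenerate. By Assumptions 2(iii)–(iv), its second moment is at most $2C_0nV(\mathbf a)$, so (d) and (a) apply.

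The same two assumptions, together with (a), show that $n^{-1}\sum_ib_{\mathbf w}(X_i)^2-B(\mathbf w)$ and $n^{-1}\sum_i\varepsilon_ib_{\mathbf w}(X_i)$ are negligible.

*Step 3: the criterion (3.1).* Take $\alpha_{ij}=1/N$ if $i$ and $j$ lie in different folds, and $\alpha_{ij}=0$ otherwise. Then $t=c$, and

$$
\widetilde Y_{m,i}-\mu(X_i)=b_m(X_i)+u_{m,i}+r_{m,i}.
$$

Since $X_i$ is independent of its training set, $\mathrm Er_{m,i}^2\le C_0p^2/n^2$. Expand the square in (3.1). Step 2 and (c) account for every term except $-2n^{-1}\sum_i\varepsilon_i\sum_mw_mr_{m,i}$.

Within a fold, the variables $\varepsilon_ir_{m,i}$ are independent and centered given the training set. Their fold average thus has $L^2$ norm at most $C_0pn^{-1}J^{-1/2}$. Averaging over folds by Minkowski's inequality, we obtain

$$
\mathrm E\max_m\Big|\frac1n\sum_i\varepsilon_ir_{m,i}\Big|\le C_0(MK)^{1/2}p/n^{3/2}\le C_0\Delta_n .
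$$

*Step 4: the criterion (3.3).* Subtract $1/n$ from every off-diagonal $\alpha_{ij}$ of Step 3. Then $t=c-1-1/n$. By Assumptions 1 and 3, $\widetilde Y_{m,i}-\widehat\mu_m(X_i)$ equals the new $u_{m,i}$ plus a remainder covered by (c). By Step 2, the term subtracted in (3.3) differs negligibly from $(c-1-1/n)V$. Since $V/n\le C_0p/n^2$ on $\mathcal W$ and $Q_c-(c-1)V=Q_1$, the lemma follows. □

**Proof of Theorem 1.** Let $F=CV_K-\bar\sigma^2-Q_c$, and choose one $A$ for which both $F$ and $L-Q_1$ satisfy (B.1). Minkowski's inequality and Lemma 1 give, for all $\mathbf w\in\mathcal W$,

$$
|R(\mathbf w)^{1/2}-Q_1(\mathbf w)^{1/2}|\le C_0^{1/2}p/n,\qquad L(\mathbf w)^{1/2}\le Q_1(\mathbf w)^{1/2}+A. \tag{B.2}
$$

(i) Write $Q_t(\cdot,\cdot)$ for the bilinear form associated with $Q_t$. For all $\mathbf w,\mathbf v\in\mathbb R^M$,

$$
\kappa_KQ_1(\mathbf v)-Q_1(\mathbf w)+\frac{1+c}{c}\,Q_c(\mathbf w,\mathbf w-\mathbf v)
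=\frac1cB\Big(\mathbf w-\frac{1+c}2\mathbf v\Big)+cV\Big(\mathbf w-\frac{1+c}{2c}\mathbf v\Big)\ge0. \tag{B.3}
$$

The identity is checked by expanding the $B$ terms and the $V$ terms separately.

Let $f(s)=F(\widehat{\mathbf w}+s(\mathbf w^{(1)}-\widehat{\mathbf w}))$. This is a quadratic polynomial, so $f'(0)=-3f(0)+4f(1/2)-f(1)$. By convexity, $Q_1\le Q_1(\widehat{\mathbf w})$ along the segment. The derivative of $CV_K$ along the segment is nonnegative at $s=0$. Hence

$$
2Q_c(\widehat{\mathbf w},\widehat{\mathbf w}-\mathbf w^{(1)})\le f'(0)\le8\{AQ_1(\widehat{\mathbf w})^{1/2}+A^2\}.
$$

Substituting in (B.3) gives

$$
Q_1(\widehat{\mathbf w})\le\kappa_KQ_1(\mathbf w^{(1)})+8AQ_1(\widehat{\mathbf w})^{1/2}+8A^2 .
$$

Solving this quadratic inequality,

$$
Q_1(\widehat{\mathbf w})^{1/2}\le\{\kappa_KQ_1(\mathbf w^{(1)})\}^{1/2}+9A. \tag{B.4}
$$

Now (4.1) follows from (B.2) and Minkowski's inequality.

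(ii) By (B.2), $Q_1(\mathbf w^{(1)})/R_{\rm opt}\to1$. We also have $Q_1(\mathbf w^{(c)})\le Q_c(\mathbf w^{(1)})\le2Q_1(\mathbf w^{(1)})$, and $\mathrm EQ_1(\widehat{\mathbf w})=O(R_{\rm opt})$ by (B.4). The first-order condition for $\mathbf w^{(c)}$ and the definition of $\widehat{\mathbf w}$ give

$$
Q_1(\widehat{\mathbf w}-\mathbf w^{(c)})\le Q_c(\widehat{\mathbf w}-\mathbf w^{(c)})\le Q_c(\widehat{\mathbf w})-Q_c(\mathbf w^{(c)})\le|F(\widehat{\mathbf w})|+|F(\mathbf w^{(c)})|.
$$

By (B.1), the right side has expectation $o(R_{\rm opt})$, and so does $|L(\widehat{\mathbf w})-Q_1(\widehat{\mathbf w})|$. Since $Q_1^{1/2}$ is a seminorm, $\mathrm EL(\widehat{\mathbf w})=Q_1(\mathbf w^{(c)})+o(R_{\rm opt})$.

(iii) Let $\mathbf v$ minimize $Q_1$ over the vertices. Then

$$
Q_1(\widehat{\mathbf w})\le Q_c(\widehat{\mathbf w})\le cQ_1(\mathbf v)+2\{AQ_1(\widehat{\mathbf w})^{1/2}+A^2\},
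$$

and we conclude as in (i). □

**Proof of Corollary 1.** Put $\mathbf d=\mathbf w^{(c)}-\mathbf w^{(1)}$. The first-order conditions are $Q_c(\mathbf w^{(c)},\mathbf d)\le0\le Q_1(\mathbf w^{(1)},\mathbf d)$. The first gives $Q_c(\mathbf d)\le-Q_c(\mathbf w^{(1)},\mathbf d)$. Write $Q_c$ as $Q_1+(c-1)V$, and also as $cQ_1-(c-1)B$. The second condition and the Cauchy–Schwarz inequality then yield

$$
Q_1(\mathbf d)\le Q_c(\mathbf d)\le(c-1)^2\min\{B(\mathbf w^{(1)}),V(\mathbf w^{(1)})\}.
$$

In either case of the corollary this is $o(R_{\rm opt})$, so the right side of (4.2) tends to one. □

The proof of Theorem 2 uses two standard facts about convergence in total variation (TV).

**Lemma 2.** *Let the random vector $\xi\in\mathbb R^s$ have a density.*

*(a) Let $\xi_n\to\xi$ in TV. Let $\Phi:\mathbb R^s\to\mathbb R^t$ be continuously differentiable, with derivative of rank $t$ almost everywhere. If $\Phi_n\to\Phi$ in $C^1$ on every compact set, then $\Phi_n(\xi_n)\to\Phi(\xi)$ in TV.*

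*(b) If $\eta_n\to\eta$ in distribution, all independent of $\xi$, then $\xi+\eta_n\to\xi+\eta$ in TV.*

**Proof.** (a) We may replace $\xi_n$ by $\xi$. Near a point of full rank, append $s-t$ coordinates to $\Phi$ so that its derivative becomes invertible, and append the same coordinates to $\Phi_n$. On a small ball, the extended maps are diffeomorphisms for all large $n$. For a continuous density supported in that ball, the image densities converge pointwise by the change of variables formula, and in $L^1$ by Scheffé's lemma. Finite mixtures of such densities approximate the density of $\xi$ in $L^1$.

(b) Couple the variables so that $\eta_n\to\eta$ almost surely, and use the continuity of translation in $L^1$. □

**Proof of Theorem 2.**

*Step 1: construction.* The covariates are $X=(O_1,O_2,Z_1,Z_2)$, with scalar $O_m$ and $Z_m\in\mathbb R^p$. Candidate $m$ is ridge regression on $Z_m$ with offset $O_m$. In (2.1), it has

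$$
\ell_m=\tfrac12(y-o_m-u)^2,\qquad h_m=o_m+u,\qquad P_m=I,
$$

and $\Theta_m$ is the unit ball. For an integer $q\ge8$, put $p=q+1$ and

$$
\Lambda=\operatorname{diag}(1/2,q^{-1/3},\dots,q^{-1/3}),\qquad \nu=\operatorname{tr}\Lambda^2=\tfrac14+q^{1/3},\qquad \sigma_n^2=\nu/N .
$$

Let $U,\varepsilon,W\in\mathbb R$ and $Z\in\mathbb R^p$ be independent standard normal. Under $P_{1,n}$,

$$
Y=U+\varepsilon,\quad O_1=U+\sigma_nW,\quad Z_1=0,\quad O_2=U,\quad Z_2=(\Lambda^{-1}-I)^{-1/2}Z .
$$

Under $P_{2,n}$, the labels 1 and 2 are exchanged. In both cases $\mu(X)=U$.

Under $P_{1,n}$, the first candidate predicts $U+\sigma_nW$. The second predicts $U+Z^\top\widehat\vartheta_I$. Whenever the constraint is inactive,

$$
\widehat\vartheta_I=\big(\Lambda^{-1}-I+\mathbf Z_I^\top\mathbf Z_I/|I|\big)^{-1}\mathbf Z_I^\top\boldsymbol\varepsilon_I/|I|,
$$

where $\mathbf Z_I$ and $\boldsymbol\varepsilon_I$ collect the observations of $Z$ and $\varepsilon$ in $I$.

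We will let $q\to\infty$ with $q\le\sqrt n$. Proposition 1 applies with a fixed $C_1$. Assumptions 2(iii)–(iv) hold by joint normality. If $w$ is the weight on the first candidate, then

$$
B=w^2\sigma_n^2,\qquad V=(1-w)^2\sigma_n^2/c .
$$

Since $\Delta_n=O(1/n)=o(\sigma_n^2)$, (B.2) gives

$$
R_{\rm opt}=\{1+o(1)\}\,\sigma_n^2/(1+c). \tag{B.5}
$$

By symmetry the same holds under $P_{2,n}$, which proves (i).

*Step 2: reduction to Gram matrices.* In fold $k$, replace the three columns of level-one data by the equivalent vectors in $\mathbb R^J$

$$
\mathbf a_k=(\widetilde{\mathbf Y}_1+\widetilde{\mathbf Y}_2)/2,\qquad \mathbf e_k=\mathbf Y-\mathbf a_k,\qquad \mathbf f_k=\sqrt N(\widetilde{\mathbf Y}_2-\widetilde{\mathbf Y}_1).
$$

Exchanging the labels changes the sign of every $\mathbf f_k$ and nothing else.

Multiply the data matrix of each fold on the left by its own orthogonal matrix. This preserves the law of the data and all fitted coefficients, and it rotates $(\mathbf a_k,\mathbf e_k,\mathbf f_k)$. Given the $K$ Gram matrices of these triples, the level-one data are therefore uniformly distributed on an orbit, under either distribution. The TV distance between the two laws of $\mathcal L_n$ thus equals the distance between the two laws of the Gram matrices.

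We record the $k$th Gram matrix as $(T_{k1},\dots,T_{k6})$, equal to

$$
\Big(\frac{|\mathbf a_k|^2-J}{\sqrt J},\ \frac{|\mathbf e_k|^2-J}{\sqrt J},\ \frac{\mathbf a_k^\top\mathbf e_k}{\sqrt J},\ \frac{|\mathbf f_k|^2}{J},\ \frac{\mathbf a_k^\top\mathbf f_k}{\sqrt J},\ \frac{\mathbf e_k^\top\mathbf f_k}{\sqrt J}\Big).
$$

We will show that, under $P_{1,n}$, the joint law of these $6K$ variables is nearly unchanged when all the $T_{k5}$ and $T_{k6}$ change sign.

*Step 3: the limit as $n\to\infty$ with $q$ fixed.* Let $\mathbf G_k$ be the Gram matrix of the columns $(U,\varepsilon,W,Z)$ in fold $k$, and put $\Xi_k=J^{-1/2}(\mathbf G_k-JI)$. The $\mathbf G_k$ are independent Wishart matrices of fixed dimension. By the Wishart density formula and Scheffé's lemma, $(\Xi_k)_k$ converges in TV to a collection of symmetric matrices with independent normal entries on and above the diagonal.

Denote the $(Z,\varepsilon)$, $(Z,U)$, $(W,\varepsilon)$ and $(W,U)$ blocks of $\Xi_k$ by $g_k$, $\tilde g_k$, $\zeta_k$ and $\tilde\zeta_k$. In the limit they are standard normal. Define

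$$
\bar g_k=\frac1{\sqrt{K-1}}\sum_{l\ne k}g_l,\qquad t_k=\Lambda\bar g_k,\qquad s_k=\frac{|t_k|^2-\nu}{2\sqrt{K-1}} .
$$

Let $\widehat t_k$ be $\sqrt N$ times the coefficient $\widehat\vartheta$ fitted without fold $k$. In that fold,

$$
\mathbf f_k=\mathbf Z\widehat t_k-\sqrt\nu\,\mathbf W,\qquad \mathbf a_k-\mathbf U=\boldsymbol\varepsilon-\mathbf e_k=\frac{\mathbf Z\widehat t_k+\sqrt\nu\,\mathbf W}{2\sqrt N}.
$$

On any compact set of values of $(\Xi_l)_l$, the constraint is inactive for large $n$. There, $\widehat t_k$ and the $T_{kj}$ are smooth functions of $(\Xi_l)_l$ and $J^{-1/2}$, including at $J^{-1/2}=0$. At that value $\widehat t_k=t_k$, and $T_{k1},T_{k2},T_{k3}$ are the $(U,U)$, $(\varepsilon,\varepsilon)$ and $(U,\varepsilon)$ entries of $\Xi_k$. The other three coordinates are

$$
T_{k4}=|t_k|^2+\nu,\qquad T_{k5}=\tilde g_k^\top t_k-\sqrt\nu\,\tilde\zeta_k+s_k,\qquad T_{k6}=g_k^\top t_k-\sqrt\nu\,\zeta_k-s_k. \tag{B.6}
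$$

This limiting map has rank $6K$ almost everywhere. Indeed, $(g_k)_k\mapsto(\bar g_k)_k$ is invertible, so $(T_{k4})_k$ has rank $K$ whenever all $\bar g_k\neq0$. Each remaining coordinate depends linearly on an entry that appears in no other coordinate. Lemma 2(a) therefore gives convergence in TV to this limit.

*Step 4: symmetry of the limit as $q\to\infty$.* The variables $T_{k1},T_{k2},T_{k3}$ are independent of those in (B.6) and can be dropped. Given $(g_l)_l$, all the $T_{k5}$ and $T_{k6}$ are independent, with

$$
T_{k5}\sim N(s_k,T_{k4}),\qquad T_{k6}\sim N(g_k^\top t_k-s_k,\nu).
$$

Let $\gamma_k$ and $\bar\gamma_k$ be the first coordinates of $g_k$ and $\bar g_k$. Delete $s_k$ from both means, and delete the first summand $\gamma_k\bar\gamma_k/2$ from $g_k^\top t_k$. The deleted terms have bounded second moments, since $\operatorname{tr}\Lambda^4=1/16+q^{-1/3}$. The conditional variances are at least $\nu\to\infty$. The deletion therefore changes the joint law by $o(1)$ in TV.

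After the deletion, $T_{k5}$ is $T_{k4}^{1/2}$ times an independent standard normal variable, so it too can be dropped. Index the remaining coordinates of $g_k$ and $\bar g_k$ by $j=1,\dots,q$. Then

$$
\Big(T_{k4}-2\nu,\ \frac{T_{k6}}{\sqrt\nu}\Big)_k=\Big(\frac{\bar\gamma_k^2-1}4,\ -\zeta_k\Big)_k+\Big(q^{-2/3}\sum_{j=1}^q(\bar g_{kj}^2-1),\ \frac{q^{-1/3}}{\sqrt\nu}\sum_{j=1}^qg_{kj}\bar g_{kj}\Big)_k .
$$

The two vectors on the right are independent. The first has a density on $\mathbb R^{2K}$ that does not depend on $q$. Since $q^{-1/3}\nu^{-1/2}\sim q^{-1/2}$, the central limit theorem shows that the second converges in distribution to $(0,\chi_k)_k$, where $\chi$ is a centered normal vector. By Lemma 2(b), the sum converges in TV to

$$
\big((\bar\gamma_k^2-1)/4,\ \chi_k-\zeta_k\big)_k .
$$

Here $\bar\gamma$, $\chi$ and $\zeta$ are independent, so this law is unchanged when all the second coordinates change sign.

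By Steps 2–4, we can choose $q=q_n\to\infty$, with $q_n\le\sqrt n$, so slowly that the TV distance between the two laws of $\mathcal L_n$ tends to zero.

*Step 5: the risk of an arbitrary rule.* Put

$$
\delta_m=\frac{\widehat\mu_m(X_{n+1})-U_{n+1}}{\sigma_n},\qquad S=\frac{\delta_1+\delta_2}2,\qquad \bar U=U_{n+1}+\sigma_nS .
$$

Under $P_{1,n}$, given the sample, $U_{n+1}$, $\delta_1$ and $\delta_2$ are independent centered normal variables with variances $1$, $1$ and $|\widehat\vartheta|^2/\sigma_n^2$. By Lemma 1, applied at a vertex, the last variance tends to $1/c$ in probability. Also $\sigma_n\to0$. The law of $(\mathcal L_n,\bar U,\delta_1,\delta_2)$ is therefore within $o(1)$ in TV of

$$
\Pi_n\otimes N(0,1)\otimes N(0,1)\otimes N(0,1/c),
$$

where $\Pi_n$ is the law of $\mathcal L_n$ under $P_{1,n}$. By Step 4, the same holds under $P_{2,n}$, with the same $\Pi_n$ and the last two factors exchanged.

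Let $\mathrm E_0$ denote expectation under the equal mixture of these two product laws. The mixture is invariant under $(\delta_1,\delta_2)\mapsto(-\delta_2,-\delta_1)$. Hence

$$
\mathrm E_0(S\mid\delta_1-\delta_2)=0,\qquad \mathrm E_0S^2=(1+1/c)/4 .
$$

The two candidate predictions are $\bar U\pm\sigma_n(\delta_1-\delta_2)/2$. So for any stacking rule, $(\widehat Y_{n+1}-U_{n+1})/\sigma_n$ equals $S$ plus a function of $(\mathcal L_n,\bar U,\delta_1-\delta_2)$. For each $T<\infty$, it follows that

$$
\liminf_{n\to\infty}\max_{j}\ \sigma_n^{-2}\,\mathrm E_{P_{j,n}}(\widehat Y_{n+1}-U_{n+1})^2\ \ge\ \mathrm E_0\Big[\inf_{z\in\mathbb R}\mathrm E_0\big\{\min((S+z)^2,T)\,\big|\,\delta_1-\delta_2\big\}\Big].
$$

As $T\to\infty$, the inner infimum increases to the conditional variance of $S$. To see this, note that near-minimizers $z$ remain bounded, and apply Fatou's lemma along a convergent subsequence. By monotone convergence, the right side tends to $(1+1/c)/4$. Dividing by (B.5) gives the lower bound

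$$
\frac{(1+1/c)(1+c)}4=\kappa_K. \qquad\square
$$

**Proof of Theorem 3.** By Lemma 1 and the definition of $\widehat{\mathbf w}^+$,

$$
Q_1(\widehat{\mathbf w}^+)\le Q_1(\mathbf w^{(1)})+2\{AQ_1(\widehat{\mathbf w}^+)^{1/2}+A^2\}.
$$

Hence $Q_1(\widehat{\mathbf w}^+)^{1/2}\le Q_1(\mathbf w^{(1)})^{1/2}+3A$. The result follows from (B.2) and Minkowski's inequality. □
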